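# Optimal Regions of Multifacility Minimax Location Problems via Real Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which sets occur as the set of optimal positions of one new facility in a weighted Euclidean multifacility minimax location problem, where any finite number of facilities is allowed. Let $K$ be a planar convex body whose boundary consists of nonsingular points of an irreducible real algebraic curve. We prove that $K$ occurs if and only if its boundary is positively curved and $K$ contains all non-isolated real points of the curve. In particular, every ellipse occurs. We also determine which irreducible plane curves can contribute a boundary arc. The planar criterion fails in $\mathbb R^4$, and it fails for the joint position of two facilities in the plane.

**Key words:** Minimax Location Problems, Optimal Solution Sets, Real Algebraic Curves, Cable Networks, Sums of Squares.

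## 1 Introduction

In a multifacility minimax location problem, several new facilities are placed so that the largest weighted distance between linked facilities is as small as possible (see [6]). Wanka and Wilfer [18] develop a conjugate duality for this problem, read the dual variables as forces, and use them to recover optimal locations. A facility on which no force acts need not have a unique location. In Example 4.1 of [18] the first new facility must lie at $(2.5,4)$, while the second may lie anywhere in an intersection of three discs.

We call the set of optimal positions of a facility its *optimal region*, and we ask which shapes it can have. If the links among the new facilities form a forest, a planar optimal region is built from discs by intersections and Minkowski sums, so it is bounded by circular arcs. For general links it is not even evident whether an ellipse can occur.

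Our main result answers the question for planar convex bodies whose boundary consists of nonsingular points of an irreducible algebraic curve. Such a body is an optimal region exactly when it is positively curved and no real branch of the curve lies outside it (Theorem 4.3). Moreover, an arbitrary irreducible plane curve contributes an arc to the boundary of some optimal region exactly when it is bounded and the convex hull of its non-isolated points is not a polygon (Corollary 4.1). The criterion depends on the geometry of distances in the plane. It fails for certain convex quartics in $\mathbb R^4$, and the joint optimal region of two or more facilities is never a solid ellipsoid (Corollary 3.1).

To our knowledge, this question has not been considered in the literature. The closest results concern richer systems of constraints. Linkages of rigid bars trace algebraic curves, by Kempe [11] and Kapovich and Millson [10] (see [8] for rational curves). King [12] proves universality theorems for bars combined with cables. A location problem provides only cables, that is, upper bounds on distances. Scheiderer proves that second-order cone constraints represent all closed convex semialgebraic sets in the plane [16], and all Nash-smooth positively curved semialgebraic bodies [17]. For the planar bodies above, we decide when distance bounds alone suffice, without even linear equations. The forces that a cable web supports in one configuration are studied in [3], and in sensor positioning our regions are approximated from outside by ellipsoids [9].

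The necessary conditions combine two known ideas, the energy identity for stressed cables [5] and the degree modulo two (see [1], and [12] for linkages). The main work is the construction. It uses infinitesimal flexes of cable frameworks [14] and an exact, algebraic relative of the density theorems of Russo and Dye [15] and Fisher [7] on convex combinations of unimodular functions.

After some preliminaries, we derive necessary conditions in every dimension and then turn to the plane.

## 2 Preliminaries

### 2.1 Location problems and networks

Let $p_1,\dots,p_t\in\mathbb R^d$, $d\ge2$, be the existing facilities and $x_1,\dots,x_m$ the new ones. A *link* $e$ joins two facilities, at least one of them new. It has a weight $w_e>0$ and a vector $e(x)$, equal to $x_j-x_k$ or $x_j-p_l$. We consider

$$(P)\qquad \inf_{x\in(\mathbb R^d)^m}\ \max_e\ w_e\|e(x)\|,$$

which is problem (15) of [18]. We assume that each new facility is joined to an existing one by a path of links. The set of optimal solutions is then non-empty, compact, convex and semialgebraic. Its image under $\pi(x)=(x_1,\dots,x_r)$ is the *joint optimal region* of $r$ facilities, and for $r=1$ the *optimal region*.

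A *network* has lengths $\ell_e>0$ in place of weights. Its *placements* are the $x$ with $\|e(x)\|\le\ell_e$ for all $e$.

**Remark 2.1.** If the optimal value $v(P)$ is zero, the solution is unique. Otherwise the optimal solutions are the placements for $\ell_e=v(P)/w_e$.

Conversely, take a network that has a placement. Put $w_e=1/\ell_e$, and add one new facility linked with weight $1$ to two further existing facilities at distance $2$. Then $v(P)=1$, and the original facilities range exactly over the placements. So optimal regions can be constructed from networks. Identifying the first facilities of several networks shows that a non-empty finite intersection of optimal regions is an optimal region.

### 2.2 Elements of convexity and real algebra

A finite family of non-zero vectors *positively spans* the plane if every vector is a non-negative combination of them. This property is stable under small perturbations.

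An *irreducible hypersurface* $Z\subseteq\mathbb R^n$ (a *curve* if $n=2$) is the zero set of an irreducible real polynomial $f$, provided that this set has dimension $n-1$. A point of $Z$ is *nonsingular* if $\nabla f\ne0$ there. We use basic facts on semialgebraic sets from [2], and the following classical theorems.

* (M. Riesz) Let $G$ be a subspace and $\mathcal K$ a convex cone in a real vector space $H=G+\mathcal K$. A linear functional on $G$ that is non-negative on $G\cap\mathcal K$ has an extension to $H$ that is non-negative on $\mathcal K$.
* (Artin, see [2]) A rational function on a smooth irreducible real variety, non-negative at all real points where it is defined, is a sum of squares of rational functions.
* (Springer, see [13]) A quadratic form without non-trivial zeros over a field of characteristic zero has none over any extension of odd degree.
* (Pfister, see [13]) The *level* of a field, the least number of squares with sum $-1$, is a power of two or infinite. The function field of the real projective quadric $X_1^2+\dots+X_n^2=0$ has level $2^k$, where $2^k<n\le2^{k+1}$.
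* (Noether–Lefschetz, see [4]) A quartic surface in $\mathbb P^3_{\mathbb C}$ whose coefficients are algebraically independent over $\mathbb Q$ is smooth, and its Picard group is generated by a plane section.

**Lemma 2.1.** *Let $M\subseteq\mathbb R^N$ be algebraic, $\pi:\mathbb R^N\to\mathbb R^n$ linear and $Z\subseteq\mathbb R^n$ an irreducible hypersurface. Suppose that the points of $Z$ with exactly one preimage in $M$ form a set of dimension $n-1$. Then $M$ contains an irreducible algebraic set $Y$ such that $\pi:Y\to Z$ is dominant and $[\mathbb R(Y):\mathbb R(Z)]$ is odd. Moreover, $\pi(M)$ contains all of $Z$ outside a proper algebraic subset.*

**Proof.** The unique preimages form a semialgebraic set of dimension $n-1$. Let $Y$ be an irreducible component of its Zariski closure that contains an $(n-1)$-dimensional part of it. Then $Y\subseteq M\cap\pi^{-1}(Z)$, and $Y\to Z$ is dominant of some finite degree $D$.

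Outside a proper algebraic subset of $Z$, each complex fibre has $D$ points and is stable under conjugation. Some of these fibres have exactly one real point. Hence $D$ is odd, and all of them have a real point. $\square$

## 3 Necessary conditions in the Euclidean space

**Lemma 3.1.** *For each optimal region $K$ there is $c>0$ such that, for all $a,b\in K$, the ball of radius $c\|a-b\|^2$ about $(a+b)/2$ lies in $K$.*

**Proof.** Let $x,y$ be placements with $x_1=a\ne b=y_1$. Put $\Delta_j=\|x_j-y_j\|$ and $\gamma=\Delta_1/m$. Some interval $(\theta,\theta+\gamma)\subseteq(0,\Delta_1)$ contains no $\Delta_j$. Let $J=\{j:\Delta_j>\theta\}$, so that $1\in J$.

A link with exactly one end in $J$ satisfies $\|e(x)-e(y)\|\ge\gamma$. At $(x+y)/2$ its length is therefore at most
$$(\ell_e^2-\gamma^2/4)^{1/2}\le\ell_e-\gamma^2/(8\ell_e).$$
So the facilities in $J$ can be translated together by any vector of norm at most $\gamma^2/(8\max_e\ell_e)$. $\square$

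For a set $J\supseteq\{1,\dots,r\}$ of new facilities and a set $I$ of links whose new ends lie in $J$, put
$$M_{I,J}=\{y\in(\mathbb R^d)^J:\ \|e(y)\|=\ell_e\ \text{ for all }e\in I\}.$$
We call $M_{I,J}$ a *taut set* if each member of $J$ is joined to an existing facility by links in $I$. There are finitely many taut sets, and they are compact.

We call $\nu=(\nu_1,\dots,\nu_r)\in(\mathbb R^d)^r$ *nondegenerate* if no non-empty subfamily of the $\nu_j$ has sum zero. For $r=1$ this means $\nu\ne0$.

**Lemma 3.2.** *Let $K$ be a joint optimal region with interior points, and let $\nu$ be a nondegenerate outer normal at $a\in\partial K$. Then there are a taut set $M$ and $c>0$ such that $a$ has exactly one preimage in $M$ and*
$$\langle\nu,a-\pi(y)\rangle\ge c\|a-\pi(y)\|^2\qquad\forall y\in M. \tag{1}$$

**Proof.** Regard each facility that has the same position in all placements as an existing one, and drop the links between existing facilities.

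We first check Slater's condition. Take a placement in the relative interior of the set of placements. If a link has full length there, its vector is the same in all placements, by strict convexity. So both its ends are new. Shrinking each connected component of these links slightly makes all constraints strict.

Now let $x$ be a placement with $\pi(x)=a$. It maximizes $\langle\nu,\pi(\cdot)\rangle$. Hence there are multipliers $\omega_e\ge0$, positive only if $\|e(x)\|=\ell_e$, with
$$\langle\nu,\pi(y)-a\rangle=\sum_e\omega_e\langle e(x),e(y)-e(x)\rangle\qquad\forall y. \tag{2}$$
In the graph of links with $\omega_e>0$, take the components of the facilities $1,\dots,r$. Let $I$ be their links and $J$ their new facilities. Each of these components contains an existing facility, since otherwise translating it in (2) would contradict nondegeneracy. So $M=M_{I,J}$ is a taut set containing $x|_J$. For $y\in M$, extended by $x$ outside $J$, (2) gives
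$$\langle\nu,a-\pi(y)\rangle=\frac12\sum_{e\in I}\omega_e\|e(y)-e(x)\|^2\ge c\sum_{j\in J}\|y_j-x_j\|^2$$
for some $c>0$. Both assertions follow. $\square$

**Theorem 3.1.** (obstruction at infinity) *Let the joint optimal region $K\subseteq\mathbb R^n$, $n=dr$, be a convex body whose boundary is an irreducible hypersurface $Z=\{f=0\}$. Suppose that the boundary points with a nondegenerate outer normal form a set of dimension $n-1$, and that the leading form $f_\infty$ of $f$ is irreducible. Then the function field $L$ of the real projective hypersurface $f_\infty=0$ has level less than $d$.*

**Proof.** By Lemmas 3.2 and 2.1, some taut set contains an irreducible $Y$ with $[\mathbb R(Y):\mathbb R(Z)]$ odd. The hyperplane at infinity cuts the projective closure of $Z$ in the reduced prime divisor $f_\infty=0$. This defines a discrete valuation of $\mathbb R(Z)$ with residue field $L$, for which some coordinate has negative value.

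The degree $[\mathbb R(Y):\mathbb R(Z)]$ is the sum, over the extensions of this valuation, of ramification index times residue degree. So some extension has a residue field $L'$ of odd degree over $L$.

Suppose that $L$ has level at least $d$. By Springer's theorem, the sum of $d$ squares has no non-trivial zero over $L'$. On $Y$ we have $\|e(y)\|^2=\ell_e^2$ for $e\in I$. If a coordinate of $e(y)$ had negative value, dividing by the square of a coordinate of least value would produce such a zero. Hence all link vectors have coordinates in the valuation ring. Summing along paths from existing facilities shows the same for all $y_j$, a contradiction. $\square$

**Corollary 3.1.** *(a) For $r\ge2$, no solid ellipsoid in $\mathbb R^{dr}$ is a joint optimal region.*

*(b) Let $g$ be a quartic form on $\mathbb R^4$, sufficiently close to $\|x\|^4$, whose coefficients are algebraically independent over $\mathbb Q$. Put $f=g+\|x\|^2-1$. Then $\{f\le0\}$ is a positively curved convex body, bounded by the whole nonsingular irreducible hypersurface $\{f=0\}$. It is not an optimal region for $d=4$.*

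**Proof.** (a) Almost all normals of an ellipsoid are nondegenerate. By Pfister's theorem, $L$ has level at least $dr/2\ge d$.

(b) The first assertion holds because $g$ is irreducible, $f(0)<0$, and $f$ has a positive definite Hessian. For the level we use the argument of Colliot-Thélène [4].

If $-1$ were a sum of two squares in $L$, then $h\bar h=-1$ for some $h\in L\otimes\mathbb C$. Thus $\operatorname{div}h=D-\bar D$ for some divisor $D$. By Noether–Lefschetz, $D$ is the sum of some $\operatorname{div}h_1$ and a multiple of a real plane section. Then $h=ch_1/\bar h_1$ with $c\in\mathbb C$, so $h\bar h=|c|^2$, a contradiction. The level is therefore at least $4$, and Theorem 3.1 applies. $\square$

## 4 Optimal regions in the Euclidean plane

From now on $d=2$ and $r=1$. We identify the plane with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. Let $Z$ be an irreducible curve and $Z^\circ$ the set of its non-isolated points. We call $a\in Z$ *round* if it is nonsingular and lies on the boundary of a closed disc containing $Z^\circ$.

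**Theorem 4.1.** (necessary condition) *Let $K$ be an optimal region. All but finitely many $a\in Z\cap\partial K$ are round and have a supporting half-plane of $K$ at $a$ that contains $Z^\circ$.*

**Proof.** By Lemma 3.1, $K$ is a point or has interior points. In the second case, assign to each $a\in Z\cap\partial K$ a taut set $M$ by Lemma 3.2. Discard the singular points, and the points whose taut set is assigned only finitely often. For each remaining $a$, Lemma 2.1 shows that the compact set $\pi(M)$ contains all but finitely many points of $Z$. So it contains $Z^\circ$, and (1) gives both assertions. $\square$

For the converse we fix a round point $a$, with outer unit normal $\nu$ of its disc. Let $X$ be the smooth projective model of $Z$. As $Z$ is bounded, the complex coordinate $z$ of the plane has no pole on $X(\mathbb R)$, and $z(X(\mathbb R))=Z^\circ$. Exactly one point $s_0$ lies over $a$. A dot denotes the derivative at $s_0$ in a real local parameter. We have $\dot z\ne0$. By roundness,
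$$\sigma=\langle\nu,a-z\rangle$$
is positive on $X(\mathbb R)\setminus\{s_0\}$ and vanishes to order exactly two at $s_0$.

Let $\mathcal A$ be the algebra of complex rational functions on $X$ without poles on $X(\mathbb R)$. We regard its members as functions on $X(\mathbb R)$, and we put
$$\mathcal U=\{u\in\mathcal A:\ |u|\equiv1,\ u(s_0)=1\}.$$
Two distinct members $y,y'$ of $\mathcal A$ are *linked* if $|y-y'|$ is constant. Our network will be a finite subset of $\mathcal A$, with the constants as existing facilities.

For non-real $\kappa$ put $B_\kappa(\tau)=(\tau-\bar\kappa)/(\tau-\kappa)$. If $\tau$ is a real rational function on $X$ with a pole at $s_0$, then $B_\kappa(\tau)\in\mathcal U$. Let $q_1=B_i$, $q_2=B_{1-i}$ and $\zeta=(1+2i)/5$. Then
$$q_2(i)=q_1(1-i)=\zeta,\qquad q_1q_2=1+\zeta(q_1+q_2-2). \tag{3}$$
Since $\pi/3<\arg\zeta<\pi/2$, the numbers $1,\zeta,\zeta^2,\zeta^3$ positively span the plane.

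Choose non-constant real rational functions $\tau_1,\dots,\tau_N$ that embed $X$ in $(\mathbb P^1)^N$, for instance the coordinate ratios of a projective embedding. After real Möbius transformations, each has a pole at $s_0$. Let $\mathcal U_0\subseteq\mathcal U$ consist of the monomials
$$\prod_jq_1(\tau_j)^{k_j}q_2(\tau_j)^{l_j},\qquad0\le k_j,l_j\le3,$$
and let $E_0$ be their complex span.

We call a complex subspace $E\subseteq\mathcal A$ *saturated* if it contains every $h\in\mathcal A$ for which there are finitely many $u_k\in\mathcal U$ and positively spanning $c_k\in\mathbb C$ with
$$u_k-c_kh\in E\quad\text{for all }k. \tag{4}$$

**Lemma 4.1.** *(a) If $\Lambda:E_0\to\mathbb C$ is complex-linear, $\Lambda(1)=0$ and $\Lambda(\mathcal U_0)\subseteq[0,\infty)$, then $\Lambda=0$.*

*(b) The set $\mathcal U$ spans $\mathcal A$, and $\mathcal A$ is the only saturated subspace containing $E_0$.*

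**Proof.** (a) Let $w$ be a monomial with $k_j,l_j\le2$ and $\Lambda(w)=0$. Evaluating $q_1,q_2$ at $\tau_j$, we get from (3)
$$\Lambda(wq_1q_2)=\zeta\,(\Lambda(wq_1)+\Lambda(wq_2)).$$
As $\zeta$ is not real, all three values vanish. Every monomial is reached from $1$ by such steps.

(b) Let $R$ be the algebra of rational functions of one variable without poles on $\mathbb R\cup\{\infty\}$. By partial fractions it is spanned by the powers $B_\kappa^n$. We first show that the algebras $R(\tau_j)$ generate $\mathcal A$, so that $\mathcal U$ spans $\mathcal A$.

Let $X_0$ be the complex curve of points where all $\tau_j\ne i$. The functions $q_1(\tau_j)$ embed it as a closed curve in $\mathbb C^N$, so they generate its ring of regular functions. Let $y\in\mathcal A$ have a pole at $P\in X_0$. Since $P\ne\bar P$, some $\kappa=\tau_j(P)$ is non-real. The function $(\tau_j-\kappa)/(\tau_j-i)$ is regular on $X_0$, vanishes at $P$, and is invertible in $R(\tau_j)$. Multiplying $y$ by finitely many such functions makes it regular on $X_0$. This proves the assertion.

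Now let $E\supseteq E_0$ be saturated. Fix $j$ and $w\in\mathcal U$, and put $R'=\{\rho\in R:w\rho(\tau_j)\in E\}$. We claim that if $R'$ contains $q_1^kq_2^l$ for $0\le k,l\le3$, then $R'=R$.

For $0\le k\le3$, the function $q_1^nq_2^k-\zeta^kq_1^n$ has pole order less than $n$ at $i$, at most $3$ at $1-i$, and no other pole. By (4) and induction, all $q_1^n$ lie in $R'$. The same argument gives all $q_2^n$.

Let $\kappa\ne i,1-i$ be non-real. The value $q_1(\kappa)$ is real only if $\operatorname{Re}\kappa=0$, and $q_2(\kappa)$ only if $\operatorname{Re}\kappa=1$. So $q(\kappa)$ is non-real for some $q\in\{q_1,q_2\}$, and finitely many of its powers positively span the plane. The function $B_\kappa^nq^k-q(\kappa)^kB_\kappa^n$ has pole order less than $n$ at $\kappa$, and its only other possible pole is that of $q$. By induction all $B_\kappa^n$ lie in $R'$, which proves the claim.

Apply the claim for $j=1,\dots,N$ in turn, with $w$ a product of the unimodular functions already available in the other variables. Then $E$ contains all products $\rho_1(\tau_1)\cdots\rho_N(\tau_N)$ with $\rho_j\in R$. Thus $E=\mathcal A$. $\square$

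Let $\mathcal K$ be the cone of finite sums $\sum_k\omega_k(1-u_k)$ with $\omega_k\ge0$ and $u_k\in\mathcal U$.

**Lemma 4.2.** *If $\varphi\in\mathcal A$, $\varphi(s_0)=0$ and $\operatorname{Re}\varphi\ge c\sigma$ for some $c>0$, then $\varphi\in\mathcal K$.*

**Proof.** *Step 1: separation.* By Zorn's lemma, take a maximal complex subspace $E$ with $E_0\subseteq E\subseteq\mathcal K+E_0$. If (4) holds, then
$$-c_kh=(1-u_k)+(u_k-c_kh-1)\in\mathcal K+E_0.$$
Hence $E+\mathbb Ch\subseteq\mathcal K+E_0$, and so $h\in E$. Thus $E$ is saturated, and $\mathcal A=\mathcal K+E_0$.

The real space $H=\{y\in\mathcal A:y(s_0)=0,\ \operatorname{Re}\dot y=0\}$ contains $\mathcal K$ and $\varphi$. Therefore $H=\mathcal K+G$, where $G=H\cap(E_0+\mathbb C\varphi)$ has finite dimension.

Suppose that $\varphi\notin\mathcal K$. Separation in $G$ and the theorem of M. Riesz give a non-zero real-linear functional $\psi$ on $H$ with $\psi\ge0$ on $\mathcal K$ and $\psi(\varphi)\le0$. Extend $\psi$ to $\mathcal A$ so that it vanishes on constants, and write $\psi=\operatorname{Re}\Lambda$ with $\Lambda$ complex-linear. Then
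$$\operatorname{Re}\Lambda(u)\le0\qquad\forall u\in\mathcal U. \tag{5}$$

*Step 2: a uniform bound.* Let $w\in\mathcal U$, let $\tau$ be real with a pole at $s_0$, and let $\kappa$ be near $i$. For $0\le k\le3$, the function $B_\kappa q_2^k-q_2(\kappa)^kB_\kappa$ is a polynomial in $q_2$ of degree at most $3$, with coefficients continuous in $\kappa$. Apply (5) to $wB_\kappa(\tau)q_2(\tau)^k$. Since the numbers $q_2(\kappa)^k$ positively span the plane, we get
$$|\Lambda(wB_\kappa(\tau))|\le C\max_{0\le k\le3}|\Lambda(wq_2(\tau)^k)|, \tag{6}$$
with $C$ independent of $w,\tau,\kappa$.

We can apply (6) to one factor of a product after another, and $\mathcal U$ spans $\mathcal A$. So for fixed $y\in\mathcal A$ and finitely many fixed real $\tau'_j$ with poles at $s_0$,
$$\Lambda\Big(y\prod_jB_{\kappa_j}(\tau'_j)\Big)\ \text{ is bounded for all $\kappa_j$ near } i. \tag{7}$$

*Step 3: expansion.* Let $h\in\mathcal A$ be real with $h(s_0)=0$. Write $h=\operatorname{Re}\sum_jc_j(u_j-1)$ with $u_j\in\mathcal U\setminus\{1\}$. Put $g_j=ic_j(u_j-1)/2$. For small real $\varepsilon$,
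$$U_\varepsilon=\prod_j\frac{1-\varepsilon\bar g_j}{1-\varepsilon g_j}\in\mathcal U,\qquad U_\varepsilon=1+i\varepsilon h+\varepsilon^2\Big(ih_2-\frac{h^2}2\Big)+\varepsilon^3R_\varepsilon .$$
Here $h_2\in\mathcal A$ is real and vanishes at $s_0$. The real part of the second-order term is determined by $|U_\varepsilon|=1$.

We check that $\Lambda(R_\varepsilon)$ stays bounded. Put $\tau'_j=i(u_j+1)/(u_j-1)$ and $\kappa_j=i-\varepsilon c_j$. Then $\tau'_j-\kappa_j=(\tau'_j-i)(1-\varepsilon g_j)$, so the $j$-th factor of $U_\varepsilon$ is $\bar u_jB_{\kappa_j}(\tau'_j)$. This factor also equals
$$(1-\varepsilon\bar g_j)(1+\varepsilon g_j+\varepsilon^2g_j^2)+\varepsilon^3g_j^3\,\bar u_jB_{\kappa_j}(\tau'_j).$$
Multiplying out and using (7) gives the bound.

Now apply (5) to $U_\varepsilon$ for both signs of $\varepsilon$. The first order gives $\psi(ih)=0$ for every such $h$, in particular for $h_2$. The second order then gives $\psi(h^2)\ge0$.

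*Step 4: conclusion.* By Artin's theorem, a non-negative member of $\mathcal A$ vanishing at $s_0$ is a sum of squares of real rational functions. These are bounded on $X(\mathbb R)$, so they lie in $\mathcal A$, and they vanish at $s_0$. Hence $\psi$ is non-negative on every such member.

We have $\psi(\operatorname{Re}\varphi)=\psi(\varphi)\le0$. Each real $g\in H$ satisfies $|g|\le C\operatorname{Re}\varphi$ for some $C$, so $\psi(g)=0$. Together with $\psi(ih)=0$ this gives $\psi=0$ on $H$, a contradiction. $\square$

We say that $y$ is *held* by finitely many $y_k\in\mathcal A$ if it is linked to each of them and the vectors $y_k(s_0)-y(s_0)$ positively span the plane. For $S\subseteq\mathcal A$, let $W(S)$ be the smallest set that contains $S$, the constants, and every function held by its members.

**Lemma 4.3.** *There is a finite set $S$ with $W(S)=\mathcal A$.*

**Proof.** Take a basis $u_1,\dots,u_n\in\mathcal U_0$ of $E_0$, and put $S=\{\sum_kc_ku_k:c_k^3=1\text{ for all }k\}$. Write $W=W(S)$, and let $W_0$ be the interior of $W\cap E_0$ in $E_0$.

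Moving one coefficient at a time, we see that $\sum_kc_ku_k\in W$ whenever all $c_k$ lie inside the triangle spanned by the cube roots of unity. Thus $0\in W_0$.

*Step 1: all constants lie in $W_0$.* There are numbers $\alpha_u$, $u\in\mathcal U_0$, with $\operatorname{Re}\alpha_u>0$ and $\sum_u\alpha_uu$ constant. Otherwise such sums would form an open convex cone in $E_0/\mathbb C$ that misses $0$. A non-zero functional $\operatorname{Re}\Lambda$ would be non-negative on this cone, which forces $\Lambda(\mathcal U_0)\subseteq[0,\infty)$ and contradicts Lemma 4.1(a).

Suppose that $b$ is a constant of least modulus outside $W_0$, and put $\xi=b/|b|$. Choose $b',b''$ of smaller modulus such that $b'-b$, $b''-b$ and $\xi\alpha_u$ positively span the plane for every $u$. This is possible by taking $b'-b$ and $b''-b$ with directions close to $i\xi$ and $-i\xi$.

Fix a small $\varepsilon>0$. For $y\in E_0$ close enough to $b$, there are $\beta_u$ close to $\varepsilon\xi\alpha_u$ such that $y+\sum_u\beta_uu$ is constant. Adding the terms one by one gives a chain $y=y_0,y_1,\dots$ that stays near $b$ and ends in a constant. Each $y_k$ but the last is held by
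$$y_{k+1},\qquad y_k-y_k(s_0)+b',\qquad y_k-y_k(s_0)+b''.$$
The last two functions are close to $b'$ and $b''$, so they lie in $W_0$. Backward induction gives $y\in W$. Hence $b\in W_0$, a contradiction.

*Step 2: $E_0\subseteq W$.* Equip $E_0/\mathbb C$ with a Hermitian product $(\cdot,\cdot)$ and its norm. Let $\|y\|=1$. By Lemma 4.1(a), the numbers $(u,y)$, $u\in\mathcal U_0$, do not lie on one closed ray from $0$. So at least two of the sets $\{c:\operatorname{Re}(cu,y)<0\}$ are distinct open half-planes. Their union contains a positively spanning family. After scaling this family down, we find that $y$ is held by functions $y+cu$ of norm less than $1$.

By compactness and homogeneity there are $\theta<1$ and $C$ such that every non-constant $y\in E_0$ is held by functions $y_k\in E_0$ with
$$\|y_k\|\le\theta\|y\|,\qquad|y_k(s_0)-y(s_0)|\le C\|y\|.$$
Iterate this, stopping at constants. The norms tend to zero uniformly, while the values at $s_0$ stay in a fixed compact disc. By Step 1, $W_0$ is a neighbourhood of this disc of constants. After finitely many rounds all the functions reached lie in $W$, and hence so does $y$.

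*Step 3.* Take a maximal complex subspace $E$ with $E_0\subseteq E\subseteq W$. Suppose that (4) holds, and let $y\in E+ch$ with $c\ne0$. Then $y$ is held by the functions $y-(c/c_k)u_k\in E$. So $E+\mathbb Ch\subseteq W$. Thus $E$ is saturated, and $E=\mathcal A$. $\square$

For $F\subseteq\mathcal A$, we call a map $\delta:F\to\mathbb C$ a *flex* if it vanishes on constants and
$$\langle\delta(y)-\delta(y'),\,y(s_0)-y'(s_0)\rangle\le0\quad\text{for all linked }y,y'\in F. \tag{8}$$
No linearity or continuity is assumed. The real multiples of $y\mapsto\dot y$ satisfy (8) with equality, and we call them *trivial*.

**Lemma 4.4.** *Every flex $\delta$ on $\mathcal A$ with $\langle\delta(z),\nu\rangle\ge0$ is trivial.*

**Proof.** Let $\varphi$ be as in Lemma 4.2. Write $\varphi=\sum_k\omega_k(1-u_k)$ and $T=\sum_k\omega_k$. Adding the terms $\xi\omega_ku_k$ one by one, we obtain from (8)
$$\langle\delta(y+\xi(T-\varphi)),\xi\rangle\le\langle\delta(y),\xi\rangle\qquad\forall y\in\mathcal A,\ |\xi|=1. \tag{9}$$
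Note that $T$ does not depend on $y$.

*Step 1: $\delta(b+c\sigma)=0$ for all $b,c\in\mathbb C$.* Let $c\ne0$. If $\langle c,\xi\rangle>0$, then (9) with $\varphi=\bar\xi c\sigma$ gives $\langle\delta(b+c\sigma),\xi\rangle\ge0$. Therefore
$$\delta(b+c\sigma)=t(b,c)\,c\quad\text{with }t(b,c)\ge0.$$
A zero $t(b,c)=0$ propagates in two ways.

(i) If $\langle b'-b,c\rangle>0$, then $t(b',c)=0$. This is (8) for $b+c\sigma$ and $b'+c\sigma$.

(ii) If $0<\operatorname{Re}\mu<1$, then $t(b+T\xi,\mu c)=0$, where $\xi=c/|c|$ and $T$ does not depend on $b$. This is (9) with $y=b+c\sigma$ and $\varphi=|c|(1-\mu)\sigma$.

Take $\mu$ non-real in (ii). By (i) and (ii), $t(\cdot,\mu c)$ vanishes on a half-plane with normal $c$. On that half-plane $\langle\cdot,\mu c\rangle$ is unbounded below, so (i) gives $t(\cdot,\mu c)\equiv0$.

Every non-zero complex number $\gamma$ is a product of numbers with real part in $(0,1)$. Indeed, $\gamma^{1/n}/2$ is such a number for large $n$, and $2$ is the product of $(1\pm i\sqrt7)/2$. By (ii), a single zero of $t$ therefore forces $t\equiv0$.

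To find a zero, use (9) with
$$\xi=\nu,\qquad\varphi=\bar\nu(a-z)-\sigma/2,\qquad y=a-T\nu-\nu\sigma/2.$$
Then $y+\nu(T-\varphi)=z$, and so $0\le\langle\delta(z),\nu\rangle\le-\tfrac12t(a-T\nu,-\nu/2)$.

*Step 2: $\delta(y)\in\mathbb R\dot y$ for all $y$.* Let $|\xi|=1$ and $\langle\dot y,\xi\rangle=0$. For large $C$, Lemma 4.2 applies to $\varphi=\bar\xi(y-y(s_0))+C\sigma$. The function $y+\xi(T-\varphi)$ has the form $b+c\sigma$. By (9) and Step 1, $\langle\delta(y),\xi\rangle\ge0$. Replacing $\xi$ by $-\xi$ gives equality.

*Step 3: the factor is constant.* As $\dot z\ne0$, some $v\in\mathcal U$ has $\dot v=i\theta$ with $\theta\in\mathbb R\setminus\{0\}$. Each line $y+\mathbb Cv$ contains one $y_0$ with $\dot y_0=0$. For $c\ne0$ write $\delta(y_0+cv)=\lambda_c\,i\theta c$ with $\lambda_c$ real. Then (8) reads
$$\theta(\lambda_{c'}-\lambda_c)\langle ic,c'\rangle\le0.$$
So $\theta\lambda_{c'}\le\theta\lambda_c$ whenever $\arg(c'/c)\in(0,\pi)$. Any $c'$ can be reached from any $c$ by such steps, so $\lambda_c$ is constant. Thus $\delta(y)=\lambda(y)\dot y$, where $\lambda$ is constant on each line $y+\mathbb Cv$.

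Let $u\in\mathcal U$ and $b\ne0$. Apply (8) to $y+cv+bu$ and $y+cv$. It shows that
$$(\lambda(y+bu)-\lambda(y))\,\langle i\theta c,b\rangle$$
is bounded above as $c$ ranges over $\mathbb C$. Hence $\lambda(y+bu)=\lambda(y)$. Since $\mathcal U$ spans $\mathcal A$, the function $\lambda$ is constant. $\square$

We can now extract a finite network.

**Theorem 4.2.** (realization) *For every round point $a$ of $Z$ there is an optimal region that contains $Z^\circ$ and whose boundary contains a neighbourhood of $a$ in $Z$.*

**Proof.** Take $S$ from Lemma 4.3 and add $z$ to it. Let $\mathcal F$ be the family of finite sets $F\supseteq S$ that can be ordered so that each member lies in $S$, is constant, or is held by earlier members. This family is directed by inclusion and covers $\mathcal A$.

If $y$ is held by the $y_k$, then (8) gives $|\delta(y)|\le C\max_k|\delta(y_k)|$, with $C$ independent of the flex. So for every $F\in\mathcal F$ there is $C_F$ such that
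$$\max_F|\delta|\le C_F\max_S|\delta|\quad\text{for all flexes $\delta$ on }F. \tag{10}$$

We claim that, for some $F\in\mathcal F$, every flex on $F$ with $\langle\delta(z),\nu\rangle\ge0$ is trivial. Otherwise choose a non-trivial such flex $\delta_F$ for each $F$. Since $\langle\dot z,\nu\rangle=0$, we may subtract a trivial flex and assume $\sum_{y\in S}\langle\delta_F(y),\dot y\rangle=0$. By (10) we may also scale so that $\max_S|\delta_F|=1$.

For each $y\in\mathcal A$, the net $\delta_F(y)$ is eventually bounded, by (10) for a fixed member of $\mathcal F$ containing $y$. By Tychonoff's theorem a subnet converges pointwise to a flex $\delta$ on $\mathcal A$ with $\langle\delta(z),\nu\rangle\ge0$. On $S$ it is non-zero and orthogonal to the trivial flexes. This contradicts Lemma 4.4 and proves the claim.

Make this $F$ a network. Its constants are the existing facilities, its other members are the new ones, and linked $y,y'$ are joined with length $|y-y'|$. For every $s\in X(\mathbb R)$, the family $(y(s))_{y\in F}$ is a placement. So the facility $z$ reaches all of $Z^\circ$.

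For $s$ near $s_0$, let $\nu(s)$ be the continuous unit normal of $Z$ at $z(s)$ with $\nu(s_0)=\nu$. We show that for all $s$ sufficiently near $s_0$,
$$\langle x_z-z(s),\nu(s)\rangle\le0\quad\text{for every placement }(x_y)_{y\in F}. \tag{11}$$
Suppose that (11) fails for points $s_n\to s_0$ and placements $x^n$. Put
$$\delta_n(y)=x^n_y-y(s_n)-\lambda_n\frac{dy}{ds}(s_n),$$
with $\lambda_n\in\mathbb R$ chosen so that $\delta_n$ is orthogonal to $(\frac{dy}{ds}(s_n))_{y\in F}$. All links have full length in the placement $(y(s_n))_y$. By the Cauchy–Schwarz inequality, $\delta_n$ therefore satisfies (8) with $s_n$ in place of $s_0$. Moreover $\langle\delta_n(z),\nu(s_n)\rangle>0$, so $\delta_n\ne0$.

A limit point $\delta$ of $\delta_n/\max_F|\delta_n|$ is a non-zero flex on $F$. It is orthogonal to the trivial flexes and satisfies $\langle\delta(z),\nu\rangle\ge0$. This contradicts the choice of $F$.

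By (11), the points $z(s)$ with $s$ near $s_0$ are boundary points of the set reached by $z$. Also by (11), the component of $z$ contains an existing facility, since otherwise it could be translated freely. We discard the other components and apply Remark 2.1. $\square$

**Theorem 4.3.** (characterization) *Let $K\subseteq\mathbb R^2$ be a convex body whose boundary consists of nonsingular points of an irreducible curve $Z$. Then $K$ is an optimal region if and only if*

*(i) $\partial K$ has positive curvature everywhere, and*

*(ii) $Z^\circ\subseteq K$.*

**Proof.** The boundary $\partial K$ is a smooth curve. Let $K$ be an optimal region. Lemma 3.1, applied to short chords, gives (i). By Theorem 4.1, $Z^\circ$ lies in the supporting half-planes at all but finitely many boundary points. By continuity it lies in all of them, which is (ii).

Conversely, (i) and (ii) make every point of $\partial K$ round. By Theorem 4.2 and compactness, $\partial K$ is covered by the boundaries of finitely many optimal regions containing $Z^\circ$. Their intersection $K'$ is an optimal region. It contains $\operatorname{conv}Z^\circ=K$, and $\partial K\subseteq\partial K'$. By convexity, $K'=K$. $\square$

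**Corollary 4.1.** *An irreducible plane curve $Z$ shares an arc with the boundary of some optimal region if and only if $Z$ is bounded and $\operatorname{conv}Z^\circ$ is not a polygon.*

**Proof.** If there is such an arc, then $Z$ has infinitely many round points by Theorem 4.1. So $Z$ is bounded, and $\operatorname{conv}Z^\circ$ has infinitely many extreme points.

Conversely, the extreme points of $\operatorname{conv}Z^\circ$ form an infinite semialgebraic subset of $Z$, so they contain a boundary arc of this hull. As $Z$ is not a line, some interior point $a$ of the arc is nonsingular with non-zero curvature. The supporting line at $a$, with outer normal $\nu$, meets the hull only in $a$. Hence $\langle\nu,a-b\rangle/|a-b|^2$ has a positive lower bound for $b\in Z^\circ\setminus\{a\}$. Thus $a$ is round, and Theorem 4.2 applies. $\square$

**Remark 4.1.** The proof of Theorem 4.2 gives no bound on the number of facilities. We also leave open the characterization of bodies whose boundary passes through singular points of its curve, or consists of arcs of several curves. Lemma 3.1 and Theorem 4.1 remain necessary conditions for them.

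**Example 4.1.** Let $(\xi,\eta)$ denote the real coordinates of the plane.

(a) Every solid ellipse is an optimal region. Compare this with Corollary 3.1(a).

(b) For $0<\varepsilon<1/4$, consider the quartics
$$Z_\pm:\quad\xi^2+\eta^2\pm\varepsilon(\xi^4+\eta^4)=1.$$
Their complex projective closures are smooth, so they are irreducible. The curve $Z_+$ is a single positively curved oval, and it bounds an optimal region. Every ray from the origin meets $Z_-$ twice, so the inner oval of $Z_-$ has no round point. No arc of it lies on the boundary of any optimal region. Yet both $Z_+$ and this inner oval tend to the unit circle as $\varepsilon\to0$.

(c) The body $\xi^4+\eta^4\le1$ is not an optimal region, because its curvature vanishes at four points.

(d) No boundary of an optimal region contains an arc of a parabola, a hyperbola or an irreducible cubic, since these curves are unbounded. None contains an arc of the astroid, whose convex hull is a square.

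**Geometrical interpretation.** Think of the existing facilities as pegs, the new ones as knots and the links as ropes. An optimal region is the area that one knot can reach. When this knot is pulled outwards, the vectors $\omega_ee(x)$ in (2) are the tensions, and they play the role of the force vectors of [18].

The ropes under tension move like a linkage of rigid bars. Convexity allows this linkage only one position over the boundary point. By parity, it can then be assembled over every real branch of the curve, so no branch can lie beyond the tangent line. Theorem 4.3 shows that, for a nonsingular positively curved oval in the plane, this is the only obstacle.
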